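# Statistical Limits and a Quadratic Law for Detecting Combinatorial Structures of Ising Models at All Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to detect a zero-field ferromagnetic Ising model hidden at unknown positions among $d$ otherwise independent spins. The graph and the temperature are arbitrary. For structures on up to $d/\log^3 d$ vertices the answer is $d^{o(1)}/(\kappa+\delta^2)$. Here $\kappa$, the entropy density, is the largest relative entropy per vertex of a marginal, and $\delta$ is the largest of three normalized sums of pair correlations. For structures on $d^{o(1)}$ vertices there is a sharp threshold at $\log d/\kappa$. We also prove that the computational-statistical gap is at most quadratic: if any test detects a class of ferromagnets with $n$ samples, then one fixed polynomial-time test does so with $O(n^2\log^7 d)$ samples. Against low-degree polynomials the exponent two is attained, by cliques and also by graphs of bounded arboricity. With couplings of both signs, the low-degree gap can be exponential.

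## 1. Introduction

A graphical model records which of many observed variables interact. Before estimating the whole graph, one often wants to know whether it contains a given structure, such as a community, a hub or a matching. Detection can require far fewer samples than estimation, but the best tests search over exponentially many locations.

(Jin et al., 2020) asked how much of this advantage efficient algorithms can keep in the ferromagnetic Ising model. They found a gap for cliques and nearest neighbor graphs and none for perfect matchings, and they related the difference to edge density. A general answer needs the information-theoretic limit of a general structure, which has been available only for small, weakly coupled structures. Near and below the critical temperature, correlations pass through many intermediate spins, and the second moment of the likelihood ratio is dominated by rare events.

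This paper answers two questions without restricting the graph or the temperature: (1) which quantities determine the information-theoretic limit; and (2) how far above that limit efficient tests can be forced to lie.

**Related work:** Property testing in Ising models is studied in (Neykov & Liu, 2019), and oracle lower bounds for Gaussian graphical models in (Lu et al., 2018). The closest result is (Cao et al., 2018). It shows that arboricity governs detection when the structure has $s\le d^{1/2-\epsilon}$ vertices and the interaction matrix has Frobenius norm at most $1/2$. That paper leaves open the removal of the norm condition and the regime $s\gg\sqrt d$. We treat both. The magnetization test appears in (Daskalakis et al., 2016).

For a subgraph planted in a dense Erdős–Rényi graph, (Elimelech & Huleihel, 2025) show that subgraph density, maximum degree and edge count determine detectability, and (Yu et al., 2024) show that star counts are the best constant-degree statistics. Our formula has the same three-part shape. In those models the observations are independent given the location of the structure, which is not so for spins.

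We use several existing ideas. Truncated second moments are standard in detection (Butucea & Ingster, 2013). For a fixed distribution, Theorem 3.5 is essentially a multi-terminal soft covering statement (Steinberg, 1998), and its proof uses the greedy orderings of (Edmonds, 1970). Theorem 3.3 combines the inequality of (Ding et al., 2023) with the pinning lemma (Montanari, 2008; El Alaoui & Montanari, 2022). On trees, bounds on information by squared correlations go back to (Evans et al., 2000).

**Contributions:** (1) We find the minimax sample complexity of every ferromagnetic structure with $s\le d/\log^3d$, up to a factor $d^{o(1)}$ (Theorem 3.6). We find it up to a constant when $s\le d^{1/2-\epsilon}$, and up to $1+o(1)$ when $s=d^{o(1)}$ (Theorem 3.5). The last two results allow arbitrary signs and external fields. (2) We prove that a polynomial-time test needs at most the square of the optimal sample size, up to logarithms, with no restriction on $s$ (Corollary 3.1). (3) We compute the gap for particular structures. Edge density explains it at high temperature but not in general, and the quadratic law fails for spin glasses.

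**Notation:** We write $[d]=\{1,\dots,d\}$, $X_A=(X_u)_{u\in A}$ and $X^A=\prod_{u\in A}X_u$. For a matrix $B$, $\|B\|$ is its operator norm, $\|B\|_F$ its Frobenius norm and $B_A$ its principal submatrix on $A$. For functions on a hypercube, norms and inner products are those of $L^2$ of the uniform measure. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence. Limits are taken as $d\to\infty$, all other parameters may depend on $d$, and $d$ is assumed large throughout.

## 2. Background

### 2.1. Zero-field ferromagnetic Ising model

Let $V=[s]$ with $2\le s\le d$. A zero-field Ising model on $V$ is a distribution
$$\mu(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^V .$$
It is a *ferromagnet* if all $\theta_{uv}\ge0$. It is *simple*, with graph $G$ and coupling $\theta$, if $\theta_{uv}=\theta$ on the edges of $G$ and $\theta_{uv}=0$ elsewhere. Put $R_{uv}=\mathbb E_\mu X_uX_v$ for $u\ne v$, and $R_{uu}=0$. Ferromagnets satisfy the following inequalities at every temperature.

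- **(I1)** (Griffiths, 1967; Kelly & Sherman, 1968) $\mathbb EX^A\ge0$ and $\mathbb EX^AX^{A'}\ge\mathbb EX^A\,\mathbb EX^{A'}$. Hence $R$ is nondecreasing in the couplings, $R_{uv}\ge\tanh\theta_{uv}$, and $R_{vw}\ge R_{uv}R_{uw}$ for distinct $u,v,w$.
- **(I2)** (Newman, 1975) $\mathbb EX_{u_1}\cdots X_{u_{2j}}$ is at most the sum, over all pairings of the $2j$ indices, of the products of the pair expectations. Odd moments vanish.
- **(I3)** For distinct $u,v\notin S$ and every value of $X_S$,
$$0\le\tfrac12\big(\mathbb E[X_u\mid X_S,X_v=1]-\mathbb E[X_u\mid X_S,X_v=-1]\big)\le R_{uv}.$$
The lower bound is the FKG inequality (Fortuin et al., 1971). The upper bound is Theorem 1.1 of (Ding et al., 2023), with infinite fields on $S$ and at $v$.

### 2.2. Combinatorial structure detection

A *placement* is an injection $\pi:V\to[d]$. Under $\mathbb P_\pi$, the vector $(X_{\pi(u)})_{u\in V}$ has law $\mu$ and the other coordinates are independent uniform signs. Under $\mathbb P_0$ all coordinates are independent uniform signs. Given $n$ independent samples $X^{(1)},\dots,X^{(n)}$, the minimax risk against a class $\mathcal C$ is
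$$\mathcal R_n(\mathcal C)=\inf_\psi\Big[\mathbb P_0(\psi=1)+\sup_{\mathbb P\in\mathcal C}\mathbb P(\psi=0)\Big].$$
We consider two alternatives.

**Exact copy:** $\mathcal C_\mu$ consists of all $\mathbb P_\pi$. This makes sense for any distribution $\mu$ on $\{\pm1\}^V$, which we always take to be non-uniform and of full support. Let $n_*(\mu)$ be the least $n$ with $\mathcal R_n(\mathcal C_\mu)\le1/2$.

**Containment:** For a ferromagnet $\mu$, the class $\mathcal C_\mu^+\supset\mathcal C_\mu$ consists of all ferromagnets on $[d]$ whose couplings satisfy $\theta'_{\pi(u)\pi(v)}\ge\theta_{uv}$ for some placement $\pi$ and all $u,v$.

### 2.3. Computational model

Our efficient test runs in time $O(nd^2)$. Our computational lower bounds concern polynomials in the $nd$ observed spins. Let $L_\pi$ be the $n$-sample likelihood ratio of $\mathbb P_\pi$ to $\mathbb P_0$, and let $\bar L$ be its average over all placements. Define
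$$\mathrm{Adv}_k=\sup\{\mathbb E_0[\bar Lf]:\ \deg f\le k,\ \mathbb E_0f=0,\ \mathbb E_0f^2\le1\}.$$
Then $1+\mathrm{Adv}_k^2$ is the squared norm of the projection of $\bar L$ onto degrees at most $k$. Vanishing advantage at polylogarithmic degree is standard evidence of hardness (Kunisky et al., 2019). It is not a proof against all polynomial-time algorithms.

## 3. Main Results

We first locate the computational boundary, then the information boundary, and then compare them. The principal results are in Section 3.4.

### 3.1. Computational Lower Bounds

**Definition 3.1** (Correlation Strength). *For a ferromagnet, let $\rho=\max_{u,v}R_{uv}$, $\chi_u=\sum_vR_{uv}$ and $\chi=d^{-1}\sum_u\chi_u$. Its correlation strength is*
$$\delta=1\wedge\max\Big\{\rho,\ \max_u\frac{\chi_u}{\sqrt d},\ \chi\Big\}.$$

If $s\le\sqrt d$, then $\delta=\rho$.

**Theorem 3.1.** *Let $\mu$ be a ferromagnet and $k\ge1$. If $nk^2\delta^2\to0$, then $\mathrm{Adv}_k\to0$.*

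*Proof of Theorem 3.1.* See Appendix C. □

### 3.2. Computational Upper Bounds

Let $\hat R_{ij}=n^{-1}\sum_tX_i^{(t)}X_j^{(t)}$ for $i\neq j$, and $\hat R_{ii}=0$. The *correlation test* rejects when
$$\max\Big\{\max_{i,j}\hat R_{ij},\ \max_i\frac1{\sqrt d}\sum_j\hat R_{ij},\ \frac1d\sum_{i,j}\hat R_{ij}\Big\}\ge\sqrt{\frac{6\log d}n}.\tag{1}$$
It uses no knowledge of the structure.

**Theorem 3.2.** *The correlation test has risk at most $C/\log d$ against the class of all ferromagnets on $[d]$ with $n\delta^2\ge24\log d$.*

*Proof of Theorem 3.2.* See Appendix B.1. □

### 3.3. Information Upper Bounds

**Definition 3.2** (Entropy Density). *Let $D(A)$ be the Kullback–Leibler divergence of the marginal $\mu_A$ from the uniform measure on $\{\pm1\}^A$. The entropy density of $\mu$ is*
$$\kappa=\max_{\varnothing\ne A\subset V}\frac{D(A)}{|A|}.$$

A marginal of a ferromagnet generally has interactions of all even orders. Pair correlations nevertheless determine its divergence up to a logarithm. Write $\Phi(A)=\sum_i\min(\lambda_i^2,|\lambda_i|)$, where the $\lambda_i$ are the eigenvalues of $R_A$.

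**Theorem 3.3.** *For every ferromagnet and every $A\subset V$,*
$$c\,\Phi(A)\le D(A)\le16\min\{\Phi(A),\rho|A|\}\,\log(2+\|R_A\|).$$
*In particular, $c\rho^2\le\kappa\le C\rho\log s$.*

*Proof of Theorem 3.3.* See Appendix A. □

**Theorem 3.4.** *Fix $\epsilon>0$.*

*(a) For any distribution $\mu$, if $n\kappa\ge(1+\epsilon)\log d$, then $\mathcal R_n(\mathcal C_\mu)\to0$.*

*(b) For any ferromagnet $\mu$, if $n\kappa\ge C\log^2d$, then $\mathcal R_n(\mathcal C_\mu^+)\to0$.*

*Proof of Theorem 3.4.* See Appendix B.2. □

### 3.4. Information Lower Bounds

For small structures the entropy density gives the whole answer, and ferromagnetism is not needed.

**Theorem 3.5** (Sharp Threshold). *Let $\mu$ be any distribution on $\{\pm1\}^s$ and fix $\epsilon\in(0,1/2)$. Then $\mathcal R_n(\mathcal C_\mu)\to1$ in each of the following cases:*

*(a) $s\le d^{1/2-\epsilon}$ and $n\kappa\le c_\epsilon\log d$;*

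*(b) $s=d^{o(1)}$ and $n\kappa\le(1-\epsilon)\log d$.*

*Proof of Theorem 3.5.* See Appendix D.1. □

With Theorem 3.4, this gives $n_*\asymp_\epsilon\log d/\kappa$ for $s\le d^{1/2-\epsilon}$, and $n_*=(1+o(1))\log d/\kappa$ for $s=d^{o(1)}$.

When $s\gg\sqrt d$, two placements typically share many vertices and the global statistics in (1) become useful. The next theorem shows that no other test gains a polynomial factor.

**Theorem 3.6** (General Information Boundary). *Let $\mu$ be a ferromagnet with $s\le d/\log^3d$, and fix $\epsilon\in(0,1)$. If*
$$n(\kappa+\delta^2)\le d^{-\epsilon},$$
*then $\mathcal R_n(\mathcal C_\mu)\to1$.*

*Proof of Theorem 3.6.* See Appendix D.4. □

Together with Theorems 3.2 and 3.4, this yields
$$n_*(\mu)=\frac{d^{o(1)}}{\kappa+\delta^2}.\tag{2}$$
The same formula holds for the containment problem, by Theorem 3.4(b) and because $\delta$ is nondecreasing in the couplings. The ratio of the low-degree boundary to the information boundary is therefore $d^{o(1)}(1+\kappa/\delta^2)$.

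The last lower bound also covers spanning structures.

**Theorem 3.7.** *For every ferromagnet with $s\le d$,*
$$\mathcal R_n(\mathcal C_\mu)\ge1-C\sqrt{n\delta\log^3d}.$$

*Proof of Theorem 3.7.* See Appendix D.3. □

**Corollary 3.1** (Quadratic Law). *Let $\mathcal C$ be any class of ferromagnets on $[d]$ that is closed under relabeling the vertices. If $\mathcal R_n(\mathcal C)\le1/2$, then the correlation test with $Cn^2\log^7d$ samples has risk $O(1/\log d)$ against $\mathcal C$.*

*Proof of Corollary 3.1.* For $\mu\in\mathcal C$ we have $\mathcal C_\mu\subset\mathcal C$. Theorem 3.7 then gives $\delta\ge c/(n\log^3d)$. Apply Theorem 3.2. □

The corollary rests on no computational conjecture. It covers every graph property tested against the empty graph.

### 3.5. Gaps for Particular Structures

Let $\phi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$. The proofs below use the quantity $q(u\mid S)$ and the inequalities (3) and (5) of Appendix A.

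**Corollary 3.2** (Clique Detection). *For the $s$-clique with any coupling $\theta>0$, we have $\kappa\asymp\min(s\rho^2,\rho)$. If $s\le d^{1/2-\epsilon}$ and $\theta\ge1/(4s)$, then $n_*\asymp_\epsilon\log d/\rho$.*

*Proof of Corollary 3.2.* The matrix $R$ has the eigenvalue $(s-1)\rho$, so Theorem 3.3 gives the lower bound on $\kappa$. By the Hubbard–Stratonovich identity, the spins are i.i.d. given a latent mean whose second moment is $\rho$. Hence $q(u\mid S)\le\rho$. Also $q(u\mid S)\le s\rho^2$ by (3). Now (5) gives the upper bound on $\kappa$. Finally, $\theta\ge1/(4s)$ implies $\rho\ge c/s$. □

The gap is thus quadratic throughout the phase transition. At the critical coupling $\theta=1/s$ one has $\rho\asymp s^{-1/2}$ (Ellis & Newman, 1978). There the optimal test needs order $\sqrt s\log d$ samples, while the low-degree boundary is $s$ up to logarithms. At $\theta=1/(4s)$ the optimal order is $s\log d$, and the oracle lower bound of (Jin et al., 2020) is of order $s^2$.

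**Corollary 3.3** (Perfect Matching, Bounded Degree and Bounded Treewidth). *If the graph of a ferromagnet has maximum degree or treewidth at most $a$, then $\kappa\le a\rho^2$. For a perfect matching with coupling $\theta$ and $s=d^{o(1)}$,*
$$n_*=(2+o(1))\frac{\log d}{\phi(\tanh\theta)}.$$

*Proof of Corollary 3.3.* The vertices can be ordered so that each $u$ is separated from its predecessors by a set $Z$ of at most $a$ other vertices. For bounded degree, take its neighbors. For bounded treewidth, take its earlier neighbors in a chordal completion. By the Markov property and (3), $q(u\mid S)\le q(u\mid Z)\le a\rho^2$ for every set $S$ of predecessors. Apply (5). For a matching, $D(A)$ is $\phi(\tanh\theta)$ times the number of edges inside $A$. □

For bounded $a$, the gap factor $1+\kappa/\delta^2$ is therefore bounded at every temperature.

**Corollary 3.4** (High Temperature). *Consider a simple model whose graph has edge set $E$, maximum degree $\Delta$ and density $\alpha=\max_A|E(A)|/|A|$. If $\theta\Delta\le1/2$, then*
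$$\rho\asymp\theta,\qquad\kappa\asymp\alpha\theta^2,\qquad\delta\asymp\theta\Big(1+\frac\Delta{\sqrt d}+\frac{|E|}d\Big).$$

*Proof of Corollary 3.4.* Let $H$ be the adjacency matrix. By (I1) and the walk bound of (Fisher, 1967),
$$(\tanh\theta)H\le R\le\sum_{j\ge1}(\theta H)^j$$
entrywise. So $\rho\asymp\theta$, $\chi_u\asymp\theta\deg(u)$ and $\|R\|\le1$. Theorem 3.3 gives $D(A)\asymp\|R_A\|_F^2$, and hence $\kappa\ge c\alpha\theta^2$.

The edges can be oriented with out-degrees at most $2\alpha$, so $\|H\|\le\sqrt{8\alpha\Delta}$. For $j\ge2$,
$$\|(H^j)_A\|_F\le\sqrt{\Delta|A|}\,\|H\|\,\Delta^{j-2}\le\sqrt{8\alpha|A|}\,\Delta^{j-1}.$$
The final bound also holds for $j=1$. Summing over $j$ gives $\|R_A\|_F^2\le32\alpha\theta^2|A|$. □

For the $s/4$-nearest neighbor graph of (Jin et al., 2020) with $\theta\le1/s$, this gives $\kappa+\delta^2\asymp\theta^2(s+s^4/d^2)$. Its gap persists beyond $s=\sqrt d$ and closes at $s=d^{2/3}$.

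Outside this temperature range, edge density no longer predicts the gap.

**Corollary 3.5** (A Sparse Graph with a Quadratic Gap). *Take $r\ge2$ hubs and join each pair by $r$ disjoint paths of length two. Let $\theta=1/(2r)$ and $d\ge s^2$. Then $\alpha\le2$, but $\kappa\ge c/r$ and $\delta\le C/r$.*

*Proof of Corollary 3.5.* Each edge has one endpoint that is a middle vertex of degree two, so $\alpha\le2$. Summing out the middle vertices leaves a clique on the hubs with coupling $\frac r2\log\cosh2\theta\in[\frac1{8r},\frac1{4r}]$. By Corollary 3.4, this marginal has entropy density and pair correlations of order $1/r$. The conditional mean of a middle spin is at most $2\theta$ in absolute value, so its correlations are at most $1/r$. □

Finally, the quadratic law depends on the signs of the couplings.

**Theorem 3.8** (Spin Glasses). *Let $s=\lfloor d^{1/3}\rfloor$ and $k=d^{o(1)}$. There are zero-field Ising models on $s$ vertices with $n_*\asymp\log d$ for which $\mathrm{Adv}_k\to0$ whenever $n\le d^{1/3-\epsilon}$, for any fixed $\epsilon>0$.*

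*Proof of Theorem 3.8.* See Appendix E. □

## 4. Conclusion

Entropy density and three correlation statistics determine the detectability of a ferromagnetic structure at every temperature. The correlation statistics are cheap to compute, and the entropy density exceeds the largest correlation by at most a logarithmic factor. This is why exhaustive search saves at most a square root in sample size.

Three points remain open. Formula (2) has a $d^{o(1)}$ loss for large structures. For $s>d/\log^3d$, our only information lower bound is Theorem 3.7. Our computational lower bounds cover low-degree polynomials, and a reduction from a standard hardness assumption at all temperatures would be stronger.

## A. Proof of Theorem 3.3

For $u\notin S$, put $m_u(S)=\mathbb E[X_u\mid X_S]$ and $q(u\mid S)=\mathbb E\,m_u(S)^2$. The latter is nondecreasing in $S$ and, at zero field, vanishes at $S=\varnothing$.

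Let $\beta=\beta(X_S)\in[0,R_{uv}]$ be the half-difference in (I3). Then
$$m_u(S\cup v)=m_u(S)+\beta\,(X_v-m_v(S)),\qquad\mathrm{Cov}(X_u,X_v\mid X_S)=\beta\,\mathrm{Var}(X_v\mid X_S).$$
For distinct $u,v\notin S$, it follows that
$$q(u\mid S\cup v)-q(u\mid S)\le R_{uv}\,\mathbb E\,\mathrm{Cov}(X_u,X_v\mid X_S)\le R_{uv}^2,\tag{3}$$
$$\mathbb E[m_u(S)m_v(S)]=R_{uv}-\mathbb E\,\mathrm{Cov}(X_u,X_v\mid X_S)\le R_{uv}.\tag{4}$$
For any distribution, the chain rule and $\phi(m)\le m^2$ give
$$D(S\cup u)-D(S)=\mathbb E\,\phi(m_u(S))\le q(u\mid S).\tag{5}$$
Hence $D(A)\le Q(A):=\sum_{u\in A}q(u\mid A\setminus u)$.

Call a symmetric matrix $B$ on $A$ *admissible* if it has nonnegative entries, zero diagonal, $\|B\|\le1$ and $\|B\|_F^2\le\langle B,R_A\rangle$. Let $\Lambda(A)$ be the maximum of $\langle B,R_A\rangle$ over admissible $B$.

**Lemma A.1.** *For a ferromagnet, $Q(A)\le8\Lambda(A)\log(2+\|R_A\|)$ and $\Lambda(A)\le\min\{2\Phi(A),\rho|A|\}$.*

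*Proof.* Let $S_t$ contain each vertex of $A$ independently with probability $t\in(0,1)$. Define $B_t$ with zero diagonal and off-diagonal entries
$$B_t(u,v)=\mathbb E\,\mathrm{Cov}(X_u,X_v\mid X_{S_t\setminus\{u,v\}}),$$
where the expectation includes the choice of $S_t$. Then $0\le B_t\le R_A$ entrywise. So $\|B_t\|\le\|R_A\|$ and $\|B_t\|_F^2\le\langle B_t,R_A\rangle$. Differentiating $\sum_u\mathbb E\,q(u\mid S_t\setminus u)$ in $t$ and using (3) gives
$$Q(A)\le\int_0^1\langle B_t,R_A\rangle\,dt.$$

Let $C_t=\mathbb E\,\mathrm{Cov}(X_A\mid S_t,X_{S_t})$. The estimator $t^{-1}\sum_{v\in S_t}a_vX_v$ of $\sum_va_vX_v$ has mean squared error $\frac{1-t}t\|a\|_2^2$. Therefore $0\preceq C_t\preceq\frac{1-t}tI$, and the same holds for the diagonal part of $C_t$. The off-diagonal part of $C_t$ is $(1-t)^2B_t$, so $\|B_t\|\le1/(t(1-t))$.

Put $x=1\vee\|R_A\|$ and $r(t)=\min\{x,1/(t(1-t))\}\ge1$. Then $B_t/r(t)$ is admissible, and
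$$\int_0^1r(t)\,dt\le2\int_0^{1/2}\frac{4x}{xt+2}\,dt=8\log(1+x/4).$$
This proves the first claim.

For admissible $B$, we have $\langle B,R_A\rangle\le\rho\,\mathbf 1^\top B\mathbf 1\le\rho|A|$. Let $b_i\in[-1,1]$ be the diagonal entries of $B$ in an eigenbasis of $R_A$. Then
$$\langle B,R_A\rangle\le2\langle B,R_A\rangle-\|B\|_F^2\le\sum_i(2\lambda_ib_i-b_i^2)\le2\Phi(A).\qquad\square$$

The upper bound in Theorem 3.3 follows. For the lower bound we use the Hanson–Wright inequality (Rudelson & Vershynin, 2013) in the following form. There is $C_0\ge1$ such that, for uniform $X$ and symmetric $B$ with $\|B\|\le1/C_0$,
$$\log\mathbb E_0\exp(X^\top BX-\operatorname{tr}B)\le C_0\|B\|_F^2.\tag{6}$$
Let $B$ have the eigenvectors of $R_A$ and eigenvalues $\operatorname{sgn}(\lambda_i)(|\lambda_i|\wedge1)/(2C_0)$. The variational formula for relative entropy gives
$$D(A)\ge\langle B,R_A\rangle-C_0\|B\|_F^2\ge\frac{\Phi(A)}{4C_0}.\qquad\square$$

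## B. Proofs of the Upper Bounds

### B.1. Proof of Theorem 3.2

Let $\tau$ be the threshold in (1). Under $\mathbb P_0$, each statistic of the first two kinds is a normalized sum of independent signs. By Hoeffding's inequality it exceeds $\tau$ with probability at most $e^{-n\tau^2/2}=d^{-3}$. The third statistic is centered and has variance at most $2/n$. So the type I error is $O(1/\log d)$.

Under the alternative, $\delta\ge2\tau$. Put $\bar X=d^{-1/2}\sum_iX_i$. The third statistic is the sample mean of $\bar X^2-1$, whose expectation is $\chi$. By (I2), $\mathrm{Var}(\bar X^2)\le2(1+\chi)^2$.

If $\chi\ge\delta$, Chebyshev's inequality bounds the type II error by $8(1+\chi)^2/(n\chi^2)\le32/(n\delta^2)$. Otherwise $\chi<1$, and some statistic of the first two kinds has mean at least $\delta$. Its variance is at most $(1+\chi)/n\le2/n$, so the error is at most $8/(n\delta^2)$. □

### B.2. Proof of Theorem 3.4

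Let $A$ attain $\kappa$. Each test computes a function $Z$ of the spins at a candidate location of $A$, sums it over the samples, and maximizes over the at most $d^{|A|}$ injections $A\to[d]$.

(a) Let $g=2^{|A|}\mu_A$ and $Z=|A|^{-1}\log g$. Use the threshold $(1+\epsilon/2)\log d$. Since $\mathbb E_0g=1$, Markov's inequality and a union bound give type I error at most $d^{-\epsilon/2}$.

For $0\le y\le2^{|A|}$,
$$y\log^2y\le(2+2|A|\log2)(y\log y-y+1).$$
Indeed, the difference of the two sides is convex on this interval and vanishes with its derivative at $y=1$. Substituting $y=g$ and averaging gives $\mathbb E_\mu Z^2\le4\kappa$, while $\mathbb E_\mu Z=\kappa$. By Chebyshev's inequality the type II error is $O_\epsilon(1/(n\kappa))$.

(b) Let $B$ be admissible and attain $\Lambda=\Lambda(A)$. By Lemma A.1, $\Lambda\ge\kappa|A|/(16\log d)$. Take
$$Z(x)=x^\top(B+B^2)x-\|B\|_F^2$$
and the threshold $n\Lambda/2$. We have $\|B+B^2\|\le2$ and $\|B+B^2\|_F^2\le4\Lambda$. By (6), the type I error is at most $d^{|A|}e^{-cn\Lambda}\to0$.

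Under a member of $\mathcal C_\mu^+$, the correlation matrix at the true location satisfies $R'\ge R_A$ entrywise. Hence $\bar z:=\mathbb EZ=\langle B+B^2,R'\rangle\ge\Lambda$, and
$$\mathbb E\|BX\|_2^2=\|B\|_F^2+\langle B^2,R'\rangle\le\bar z.$$
Since $|x^\top(B+B^2)x|\le2\sqrt{|A|}\,\|Bx\|_2$, we get $\mathrm{Var}\,Z\le4|A|\bar z$. The type II error is at most $16|A|/(n\Lambda)\to0$. □

## C. Expansion over Matchings and Proof of Theorem 3.1

A *matching* is a set $T\subset V\times V$ on which both coordinate projections are injective. Denote their images by $T^1$ and $T^2$, and put $w(T)=\mathbb E_\mu X^{T^1}\,\mathbb E_\mu X^{T^2}$. For a ferromagnet, $w(T)\ge0$.

Two placements define the matching $M=\{(u,v):\pi(u)=\pi'(v)\}$. By Parseval's identity,
$$\mathbb E_0[L_\pi L_{\pi'}]=z^n,\qquad z=\sum_{T\subset M}w(T).\tag{7}$$
For $\gamma>0$ define
$$F_\gamma(A)=\|R_A\|_F^2+2\gamma\sum_{u\in A}\chi_u^2+(\gamma d\chi)^2.$$

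**Lemma C.1.** *Let $\mu$ be a ferromagnet and $U$ a matching with $F_\gamma(U^1),F_\gamma(U^2)\le F\le1/2$. Then*
$$\sum_{T:\ T\cup U\text{ is a matching}}w(T)\,\gamma^{|T\setminus U|}\le1+F.$$

*Proof.* For $A\subset U^i$, let $h^i_j(A)$ be the sum of $\mathbb EX^{A\cup A'}$ over $j$-subsets $A'$ of $V\setminus U^i$. The sum in the lemma equals
$$\sum_{T\subset U}\sum_{j\ge0}j!\,\gamma^j\,h^1_j(T^1)\,h^2_j(T^2).$$
By Cauchy–Schwarz and symmetry, it suffices to bound $\mathcal N=\sum_{A\subset U^1}\sum_jj!\,\gamma^jh^1_j(A)^2$.

By (I2), $\mathbb EX^S$ is at most the coefficient of $x^S$ in $\exp(x^\top Rx/2)$. Substitute $x_v=\sqrt\gamma\,y$ for all $v\notin U^1$. All coefficients are nonnegative, so $\gamma^{j/2}h_j^1(A)$ is at most the coefficient of $x^Ay^j$ in
$$\exp\Big(\tfrac12x^\top R_{U^1}x+\sqrt\gamma\,y\sum_{u\in U^1}\chi_ux_u+\tfrac12\gamma d\chi\,y^2\Big).$$
Write this as $\exp(\xi^\top N\xi/2)=\sum_{\mathbf i}c_{\mathbf i}\xi^{\mathbf i}$, with $\xi=(x,y)$ and $N$ symmetric. Then $\|N\|_F^2=F_\gamma(U^1)$ and $\mathcal N\le\sum_{\mathbf i}\mathbf i!\,c_{\mathbf i}^2$.

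The last sum is the mean squared modulus of the series at a standard complex Gaussian vector. It is invariant under rotations, so we may diagonalize $N$. In one variable it equals $\sum_j\binom{2j}j(\lambda/2)^{2j}=(1-\lambda^2)^{-1/2}$. Thus
$$\mathcal N\le\det(I-N^2)^{-1/2}\le(1-F)^{-1/2}\le1+F.\qquad\square$$

We now expand $z^n$ one sample at a time. Fix $b\ge1$. A *path* is a sequence $P=(T_1,\dots,T_t)$ with $t\le n$, whose union $U(P)$ is a matching and whose first $t-1$ terms have a union of size at most $b$. It is *stopped* if $|U(P)|>b$. It is *complete* if $t=n$ and it is not stopped. Put $w(P)=\prod_iw(T_i)$.

**Lemma C.2.** *Suppose that $F_{4\gamma}(A)\le a(1+|A|)$ whenever $|A|\le b$, where $a(1+b)\le1/2$ and $an\le\log2$. Then*
$$\sum_{P\text{ complete or stopped}}w(P)\,(2\gamma)^{|U(P)|}\le e^{an}.$$

*Proof.* Let $\gamma_t=2\gamma e^{a(n-t)}\le4\gamma$. Let $\Xi_t$ be the sum of $w(P)\gamma_t^{|U(P)|}$ over paths of length $t$ and stopped paths of smaller length. Then $\Xi_0=1$.

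Take an unstopped path $P$ of length $t$ with union $U$. By Lemma C.1, its extensions contribute to $\Xi_{t+1}$ at most
$$w(P)\,\gamma_{t+1}^{|U|}\,e^{a(1+|U|)}=e^a\,w(P)\,\gamma_t^{|U|}.$$
The contribution of a stopped path decreases with $t$. So $\Xi_{t+1}\le e^a\Xi_t$, and $\Xi_n$ is the sum in the lemma. □

*Proof of Theorem 3.1.* For independent uniform placements, $\mathbb P(U\subset M)=(d-|U|)!/d!\le(e/d)^{|U|}$. Parseval's identity gives
$$1+\mathrm{Adv}_k^2=\mathbb E\sum_{\substack{T_1,\dots,T_n\subset M\\ \sum_t|T_t|\le k}}\ \prod_tw(T_t).\tag{8}$$
Every sequence in this sum is a complete path for $b=k$. The hypothesis forces $\delta<1$. With $\gamma=e/d$ and $|A|\le k$, we therefore have $F_{4\gamma}(A)\le Ck\delta^2(1+|A|)$. Lemma C.2 applies with $a=Ck\delta^2$, and gives $1+\mathrm{Adv}_k^2\le e^{an}\to1$. □

## D. Proofs of the Information Lower Bounds

For a random placement $\pi$ and events $G_\pi$, put $\tilde L=\mathbb E[L_\pi\mathbf 1_{G_\pi}]$, where the expectation is over $\pi$. Every test has risk at least $\mathbb E_0\min(1,\tilde L)$. Therefore
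$$\mathcal R_n(\mathcal C_\mu)\ge1-\big(\mathbb E_0\tilde L^2-2\,\mathbb E_0\tilde L+1\big)^{1/2}.\tag{9}$$
Here $\mathbb E_0\tilde L$ is the average of $\mathbb P_\pi(G_\pi)$.

### D.1. Proof of Theorem 3.5

**Spreading the entropy evenly.** For an ordering $\sigma$ of $V$, let $S_\sigma(u)$ be the set of predecessors of $u$, and put $I_\sigma(u)=\mathbb E\,\phi(m_u(S_\sigma(u)))$. We claim that some random ordering satisfies $\mathbb E_\sigma I_\sigma(u)\le\kappa$ for every $u$.

By the minimax theorem, it suffices to find, for each probability vector $(p_u)$, an ordering with $\sum_up_uI_\sigma(u)\le\kappa$. Order the vertices so that $p_1\ge\dots\ge p_s$, and set $p_{s+1}=0$. By (5),
$$\sum_up_uI_\sigma(u)=\sum_j(p_j-p_{j+1})D([j])\le\kappa\sum_jj(p_j-p_{j+1})=\kappa.$$

**Truncation.** Draw independent orderings $\sigma_1,\dots,\sigma_n$ from this law, and factor the likelihood of sample $t$ along $\sigma_t$. This gives $L_\pi=\prod_u\ell_u$, where
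$$\ell_u=\prod_t\big(1+m_u^{(t)}X_{\pi(u)}^{(t)}\big)$$
and $m_u^{(t)}$ is $m_u(S_{\sigma_t}(u))$ evaluated on sample $t$ at the positions given by $\pi$.

For $\lambda>0$, put $C_\lambda=(1+\lambda)2^\lambda$. Comparing second derivatives in $m$ shows that
$$\tfrac12\big[(1+m)^{1+\lambda}+(1-m)^{1+\lambda}\big]\le1+\lambda C_\lambda\phi(m).$$
Averaging over the orderings and over data drawn from $\mathbb P_\pi$, we get $\mathbb E\,\ell_u^\lambda\le\exp(\lambda C_\lambda n\kappa)$. For $K\ge1$, let $G_\pi=\{\max_u\ell_u\le K\}$. Its probability does not depend on $\pi$, and we may fix the orderings so that
$$\mathbb P_\pi(G_\pi^c)\le sK^{-\lambda}\exp(\lambda C_\lambda n\kappa).\tag{10}$$

**Second moment.** Take $\pi,\pi'$ independent and uniform, and let $A=\{u:\pi'(u)\in\pi(V)\}$. On $G_{\pi'}$ we have $L_{\pi'}\le K^{|A|}\prod_{u\notin A}\ell'_u$.

Fix the spins at the positions $\pi(V)$. In each sample $t$, average out the spins at the positions $\pi'(u)$, $u\notin A$, in the reverse of the order $\sigma_t$. Each remaining factor averages to one, and $L_\pi$ is unaffected. Hence
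$$\mathbb E_0\tilde L^2\le\mathbb EK^{|A|}\le\sum_{S\subset V}\big((K-1)s/d\big)^{|S|}\le e^{Ks^2/d}.$$

For (a), take $K=d^\epsilon$, $\lambda=1/\epsilon$ and $c_\epsilon=1/(4\lambda C_\lambda)$. For (b), take $K=d^{1-\epsilon/4}$ and $\lambda$ so small that $C_\lambda(1-\epsilon)\le1-\epsilon/2$. In both cases $Ks^2/d\to0$ and (10) tends to zero. Apply (9). □

### D.2. Layers and column densities

From here to the end of Appendix D, $\mu$ is a ferromagnet. By Lemma A.1 and Theorem 3.3, $Q(A)\le\bar q|A|/2$ for all $A$, where
$$\bar q=C\min(\kappa,\rho)\log d.$$
Given $A_1\subset V$, define
$$A_{i+1}=\{u\in A_i:q(u\mid A_i\setminus u)>\bar q\}.$$
Each step removes more than half of the remaining vertices. So $A_{\nu+1}=\varnothing$ for $\nu=\lceil\log_2d\rceil$. By construction,
$$q(u\mid S)\le\bar q\qquad\text{for }u\in A_i\setminus A_{i+1}\text{ and }S\subset A_i\setminus u.\tag{11}$$

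View the data as columns $Y_1,\dots,Y_d\in\{\pm1\}^n$. Given $\pi$, let $S_j$ be the set of vertices placed before position $j$. For $u\notin S_j$, put
$$\ell_{j,u}(y)=\prod_t\big(1+m_u^{(t)}y_t\big),$$
where $m_u^{(t)}$ now denotes $m_u(S_j)$ evaluated on sample $t$. This is the conditional density of $Y_j$ if $u$ occupies position $j$. Thus $L_\pi=\prod_j\ell_{j,\pi^{-1}(j)}(Y_j)$, where an empty position contributes the factor one.

The samples are independent, so under $\mathbb P_\pi$ the mean of $\langle\ell_{j,u},\ell_{j,v}\rangle$ is $(1+\mathbb E[m_u(S_j)m_v(S_j)])^n$. Suppose that $q(u\mid S_j)$ and $q(v\mid S_j)$ are at most $q_0\le1/n$. Then Cauchy–Schwarz and (4) give
$$\mathbb E\langle\ell_{j,u}-1,\ell_{j,v}-1\rangle\le\begin{cases}2nq_0,&u=v,\\2nR_{uv},&u\ne v.\end{cases}\tag{12}$$

### D.3. Proof of Theorem 3.7

Add isolated vertices so that $s=d$. We may assume that $n\delta\log^3d$ is smaller than a small constant. In particular $\rho,\chi\le\delta$.

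Let $W=\{v:\chi_v\le2\delta\}$, so that $|W|\ge d/2$. Given $u$, let $v^*$ maximize $R_{uv}$ over $v\in W\setminus u$. By (I1),
$$\sum_{v\in W}R_{uv}^2\le\rho^2+\sum_{v\in W\setminus\{u,v^*\}}R_{uv^*}R_{uv}\le\rho^2+\chi_{v^*}\le3\delta.\tag{13}$$

Build the layers from $A_1=V\setminus W$. Split $W$ into sets $W_1,\dots,W_\nu$ of size at least $d/(4\nu)$, and put $V_i=(A_i\setminus A_{i+1})\cup W_i$. Place $V_\nu,\dots,V_1$ in consecutive blocks of positions, in this order. Within each block, use an independent uniformly random order.

For $j$ in the block of $V_i$, let $O_j=V_i\setminus S_j$. Every $u\in O_j$ satisfies
$$q(u\mid S_j)\le q_0:=\bar q+3\delta\le C\delta\log d.$$
For $u\notin W$ this follows from (3), (11) and (13), since $S_j\subset A_i\cup W$. For $u\in W$, (3) gives $q(u\mid S_j)\le\chi_u\le2\delta$.

Given the earlier columns and their occupants, $Y_j$ has density $1+f_j$, where $f_j=|O_j|^{-1}\sum_{u\in O_j}(\ell_{j,u}-1)$. Use the chain rule, convexity, and the bound of relative entropy by the chi-square divergence. They show that the relative entropy of the mixture of alternatives from the null is at most $\sum_j\mathbb E\|f_j\|^2$.

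Within the block of $V_i$, the set $O_j$ is a uniform subset whose size takes each value $r=1,\dots,|V_i|$ once. By (12),
$$\sum_j\mathbb E\|f_j\|^2\le\sum_{i=1}^\nu\Big(\sum_{r\le d}\frac{2nq_0}r+\frac{2n}{|V_i|}\sum_{u,v\in V_i}R_{uv}\Big)\le2nq_0\nu(1+\log d)+8n\nu\chi.$$
This is at most $Cn\delta\log^3d$. Pinsker's inequality completes the proof. □

### D.4. Proof of Theorem 3.6

The column argument just used costs about $n\chi$, which may now be large. The expansion of Appendix C has the right order, but controls only paths with a small union. We combine them by choosing $b$ much larger than $n\chi$ and smaller than $1/\rho$.

Put $\Gamma=\kappa+\delta^2$. Since $n\ge1$, we have $\Gamma\le d^{-\epsilon}$. In particular $\delta<1$, so $\rho$, $\chi$ and all $\chi_u/\sqrt d$ are at most $\sqrt\Gamma$. Set
$$b=d^{-\epsilon/4}\Gamma^{-1/2}\ge d^{\epsilon/4},\qquad p=\frac{3\nu\log d}d,\qquad K=2^{6/\epsilon},\qquad\gamma=Kdp^2.$$

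**Step 1: the prior.** Build the layers from $A_1=V$, and put $V_i=A_i\setminus A_{i+1}$. Assign consecutive blocks of $\lfloor d/\nu\rfloor$ positions to $V_\nu,\dots,V_1$, in this order. Any remaining positions stay empty.

At a position $j$ in the block of $V_i$, let $O_j=V_i\setminus S_j$. Choose each $u\in O_j$ as the occupant with probability $p$, and leave $j$ empty with probability $1-p|O_j|$. This is possible because $ps\le1$.

The probability that some vertex is never placed is at most $s(1-p)^{\lfloor d/\nu\rfloor}\le1/d$. In that case we define $L_\pi$ through the marginal on the placed vertices. Formula (7) and Section D.2 remain valid.

**Step 2: truncation.** Put $f_j=p\sum_{u\in O_j}(\ell_{j,u}-1)$. Let $G_\pi$ be the event that all vertices are placed, that
$$\sum_j\|f_j\|^2\le b/2,$$
and that $\|\ell_{j,u}\|^2\le K$ for all $j$ and all $u\in O_j$.

By (11), every $u\in O_j$ has $q(u\mid S_j)\le\bar q$, and $n\bar q\le Cd^{-\epsilon}\log d$. Also $n\chi\le n\sqrt\Gamma\le d^{-3\epsilon/4}b$. So (12) gives
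$$\mathbb E\sum_j\|f_j\|^2\le2ndp^2(s\bar q+d\chi)\le C(n\bar q+n\chi)\log^4d=o(b).$$

Next define $\lambda\ge1$ by $2^\lambda=d^{\epsilon/2}$. We have $\|\ell_{j,u}\|^2=\prod_t(1+(m_u^{(t)})^2)$, and $(1+x)^\lambda\le1+2^\lambda x$ on $[0,1]$. Hence $\mathbb E\|\ell_{j,u}\|^{2\lambda}\le\exp(2^\lambda n\bar q)\le e$. Since $K^\lambda=d^3$, each of the at most $d^2$ norm conditions fails with probability at most $e/d^3$. Thus $\mathbb E_0\tilde L\to1$.

**Step 3: a crude bound with prescribed coincidences.** Let $\pi,\pi'$ be independent draws from the prior, and put
$$\tilde z=\mathbb E_0[L_\pi\mathbf 1_{G_\pi}L_{\pi'}\mathbf 1_{G_{\pi'}}].$$
We claim that every matching $U$ satisfies
$$\mathbb P(U\subset M)\le\gamma^{|U|},\qquad\mathbb E\big[\tilde z\,\mathbf 1\{U\subset M\}\big]\le e^{b/2}\gamma^{|U|}.\tag{14}$$

There are at most $d^{|U|}$ ways to assign distinct positions to the pairs of $U$. Each assignment is realized by both placements with probability at most $p^{2|U|}$. This proves the first bound.

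For the second, fix an assignment, and let the columns be uniform and independent of $\pi,\pi'$. Let $\mathcal F_j$ be generated by the first $j$ columns and their occupants in both placements. Primes denote quantities defined from $\pi'$. The functions $f_j,f_j',\ell_{j,u},\ell'_{j,v}$ are $\mathcal F_{j-1}$-measurable. Put
$$\zeta_j=\ell_{j,\pi^{-1}(j)}(Y_j)\,\ell'_{j,\pi'^{-1}(j)}(Y_j),\qquad r_j=\tfrac12\big(\|f_j\|^2+\|f'_j\|^2\big).$$
At an unassigned position,
$$\mathbb E[\zeta_j\mid\mathcal F_{j-1}]=1+\langle f_j,f'_j\rangle\le e^{r_j}.$$
At a position $j$ assigned to $(u,v)$, let $E_j$ be the event that $\pi(u)=\pi'(v)=j$ and $\|\ell_{j,u}\|^2,\|\ell'_{j,v}\|^2\le K$. By Cauchy–Schwarz,
$$\mathbb E[\zeta_j\mathbf 1_{E_j}\mid\mathcal F_{j-1}]\le Kp^2.$$
Conditioning successively from the last position to the first gives
$$\mathbb E\Big[\prod_j\zeta_je^{-r_j}\prod_{j\text{ assigned}}\mathbf 1_{E_j}\Big]\le(Kp^2)^{|U|}.$$
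Here $\prod_j\zeta_j=L_\pi L_{\pi'}$. On $G_\pi\cap G_{\pi'}$, the norm conditions hold and $\sum_jr_j\le b/2$. Summing over assignments proves (14).

**Step 4: combining the bounds.** If $|A|\le b$, then $\|R_A\|\le\rho b\le1$. Theorem 3.3 therefore gives $\|R_A\|_F^2=\Phi(A)\le C\kappa|A|$. Since $\gamma d=O_\epsilon(\log^4d)$,
$$F_{4\gamma}(A)\le a(1+|A|),\qquad a=C_\epsilon\Gamma\log^8d.$$
Both $an$ and $a(1+b)$ tend to zero, so Lemma C.2 applies.

Let $Z_0$ and $Z_1$ be the total weights of the complete and the stopped paths with $U(P)\subset M$. Expand $z^n$, and group the terms whose union exceeds size $b$ by their stopped prefix. Since $z\ge1$,
$$z^n\le Z_0+Z_1z^n.$$
By (7), $0\le\tilde z\le z^n$. It follows that
$$\tilde z\le Z_0+Z_1\tilde z.$$
Indeed, this is trivial if $Z_1\ge1$, and otherwise $(1-Z_1)\tilde z\le(1-Z_1)z^n\le Z_0$. Taking expectations and using (14),
$$\mathbb E_0\tilde L^2=\mathbb E\tilde z\le\sum_{P\text{ complete}}w(P)\gamma^{|U(P)|}+e^{b/2}\sum_{P\text{ stopped}}w(P)\gamma^{|U(P)|}.$$
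Every stopped path has $2^{|U(P)|}\ge e^{b/2}$. By Lemma C.2, the right side is at most $e^{an}\to1$. Together with Step 2 and (9), this proves the theorem. □

## E. Proof of Theorem 3.8

Let $\Theta$ be symmetric with zero diagonal and independent $N(0,\beta^2/s)$ entries above the diagonal, where $\beta=1/24$. Let $\mu(x)\propto\exp(x^\top\Theta x/2)$. The convex set $\mathcal K=\{\|\Theta\|\le1/8\}$ has probability tending to one.

**The entropy density is of order one.** By (Aizenman et al., 1987), $s^{-1}\log\mathbb E_0\exp(tX^\top\Theta X/2)\to t^2\beta^2/4$ in probability for $0\le t<1/\beta$. By convexity, the derivatives at $t=1$ also converge. Since $D(V)/s$ is the derivative minus the value, $D(V)/s\to\beta^2/4$. Theorems 3.4 and 3.5 then give $n_*\asymp\log d$.

**Small marginals are nearly uniform.** Suppose $\|\Theta\|\le1/4$. Theorem 1 of (Eldan et al., 2022), applied to $\Theta+I/4$, gives
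$$\mathrm{Var}\,f\le2\sum_u\mathbb E\,\mathrm{Var}(f\mid X_{V\setminus u}).$$
Take $f=x^\top Bx/2$, with $B$ symmetric and of zero diagonal. Applying the inequality to $f$ and then to the coordinates of $Bx$ gives $\mathrm{Var}\,f\le2\,\mathbb E\|BX\|_2^2\le4\|B\|_F^2$.

For $\Theta\in\mathcal K$ and $\|B\|_F\le1/8$, integrating this bound along $\Theta\pm tB$, $0\le t\le1$, gives $\log\mathbb Ee^{\pm(f-\mathbb Ef)}\le1$. Put $g_{A,x}=-\log\mu_A(x)$. By Jensen's inequality,
$$\big|\mathbb Ef-\mathbb E[f\mid X_A=x]\big|\le1+g_{A,x}.$$
The difference on the left is the derivative of $g_{A,x}$ with respect to $\Theta$ in the direction $B$. So $\log(1+g_{A,x})$ is $8$-Lipschitz on $\mathcal K$ in the Frobenius norm.

A Gaussian measure conditioned on a convex set retains Gaussian concentration (Ledoux, 2001). The conditional mean of $\log(1+g_{A,x})$ does not depend on $x$, because conjugating $\Theta$ by a diagonal sign matrix preserves its conditional law. A union bound shows that, with probability tending to one, $\log(1+g_{A,x})$ varies over $x$ by at most $C\sqrt{k\log s/s}$ for every $|A|\le k$.

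Since $\min_xg_{A,x}\le|A|\log2\le\max_xg_{A,x}$, we obtain $|2^{|A|}\mu_A(x)-1|\le Ck\sqrt{k\log s/s}$. By Parseval's identity,
$$\sum_{S\subset A}(\mathbb EX^S)^2\le1+Ck^3\log s/s\qquad\text{for all }|A|\le k.$$

**The advantage vanishes.** Fix $\Theta$ with both properties, and group the terms of (8) by their union $U$. There are at most $s^{2j}/j!$ matchings of size $j$. By Cauchy–Schwarz,
$$\mathrm{Adv}_k^2\le\sum_{1\le|U|\le k}\Big(\frac ed\Big)^{|U|}\Big(\sum_{T\subset U}|w(T)|\Big)^n\le\big(e^{es^2/d}-1\big)\exp\Big(\frac{Cnk^3\log s}s\Big).$$
For $n\le d^{1/3-\epsilon}$, the first factor tends to zero and the second to one. □
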